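# Treatment Effect Estimation with Untrusted Analysts: What Must Be Blinded, and How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome blinding is widely recommended for observational studies, but Fisher (2020) showed that a blinded analyst can still bias a treatment effect estimate. We determine what has to be hidden instead, and how much. In our model, a referee holds $n$ records and relies on two untrusted analysts for propensity scores and outcome predictions. For discrete outcomes, we give a necessary and sufficient condition under which a record-by-record blinding rule permits consistent estimation when one analyst is truthful. Outcome blinding fails this condition, so no diagnostic can repair it, and we find the exact range of effects that it leaves open. We then give a procedure in which each analyst sees the whole dataset, outcomes included, apart from a private random set of about $m$ records. An audit reduces the effect of snooping to second order, even if both analysts are malicious. Under the usual accuracy conditions, inference is fully efficient once $m\gg\sqrt n$. Matching lower bounds show that snooping costs order $1/m$ with the best private releases, and order $1/\sqrt m$ with the best shared release.

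## 1 Introduction

Evidence about treatments is often produced by people with a stake in the result. Regulators, courts and editors depend on their expertise, and need rules that keep this expertise from being misused. One influential rule is *outcome blinding*: the analyst may examine covariates and treatments, but sees no outcomes until the analysis is fixed (Rubin, 2001, 2007, 2008).

Fisher (2020) observed that the "objectivity" claimed for this rule had never been stated in a form that could be proved. He showed that an analyst who can predict the outcomes is able to select a biased estimator while blinded. He also proposed a sample partitioning method that avoids bias, though not miscalibrated p-values. He asked how such methods could be made efficient, and whether teams of analysts who explore different parts of the data could check one another.

The basic questions therefore remain open. The bias in Fisher's analysis comes from choosing within a menu of estimators, it vanishes in large samples when the menu is fixed, and nobody scrutinizes the choice. A defender of outcome blinding could reply that balance checks, or an opposing expert, would expose the manipulation. It is also unknown how much of a dataset has to stay hidden.

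We answer these questions for a referee who consults two analysts, as in litigation. First, we characterize the blinding rules that permit consistent estimation. Outcome blinding is not among them, even if the opposing expert knows the truth and reports it (Section 3). Second, we show that almost nothing needs to be hidden, provided that *different* records are hidden from the two analysts. Withholding slightly more than $\sqrt n$ records from each allows efficient inference. We prove that this order is necessary, and that a shared holdout must instead contain a fixed fraction of the sample (Section 4). Section 5 discusses limitations, and the proofs follow as supplementary materials.

Our work builds on several literatures. We use the doubly robust score of Robins et al. (1994), whose theory requires analysts to cross-fit, to use restricted models, or to use stable learners (Chernozhukov et al., 2018; Chen et al., 2022). Han and Wang (2013) and Cui and Tchetgen Tchetgen (2019) combine or select among nuisance models. Liu et al. (2020) test for the bias that remains after sample splitting. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) find minimax rates for black-box nuisance estimates, and the term $r_er_\mu$ in our Theorem 4 is theirs. All of these works take on trust the way the models were fitted.

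Using competing or separated agents to check each other comes from complexity theory (Ben-Or et al., 1988; Feige and Kilian, 1997); see also Al-Najjar and Weinstein (2008) on rival forecasters. Goldwasser et al. (2021) and Canetti et al. (2025) use provers to reduce the number of trusted labels needed to assess a predictor. The latter also prove lower bounds by having a cheater imitate an honest prover, as we do. Our referee has every label, and lacks the knowledge needed to adjust for confounding. Randomization has been used to prevent overfitting (Dwork et al., 2015), to catch p-hackers (Echenique and He, 2021), and to audit privacy by comparing included with excluded records (Steinke et al., 2023). To our knowledge, the characterization of blinding rules, the audit, and the optimal amounts of withheld data below are new.

## 2 Notation & assumptions

Let $(X_i,A_i,Y_i)$, $i=1,\dots,n$, be independent draws from $P$, with treatment $A_i\in\{0,1\}$ and outcome $Y_i\in\mathcal Y\subseteq[0,1]$. We call $Z_i=(A_i,Y_i)$ the $i^{th}$ *record*, and use boldface for the whole sample. We take $X_i$ to be uniform on $[0,1]$. Any atomless covariate distribution on $\mathbb R^p$ can be recoded in this way, and our positive results do not use the convention.

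Let $e(x)=P(A=1\mid X=x)$, $e_1=e$, $e_0=1-e$, and $\mu_a(x)=E(Y\mid X=x,A=a)$. We assume $\kappa\le e\le1-\kappa$ for a known $\kappa\in(0,1/2)$. The target is
$$\Delta=E\{\mu_1(X)-\mu_0(X)\},$$
which is the average treatment effect when there is no unmeasured confounding. We impose no smoothness or sparsity. In this model, $\Delta$ cannot be estimated uniformly well without outside knowledge (Robins and Ritov, 1997), which is why analysts are needed.

For $W\in\mathbb R^n$, let $\mathbb P_nW=n^{-1}\sum_iW_i$ and $\|W\|_n=(\mathbb P_nW^2)^{1/2}$. Vector operations are entrywise, and we often drop the index $i$ and the argument $X_i$. The constant $C$ may change from line to line. It depends only on $\kappa$ and, in Theorem 1, on $\mathcal Y$ and the blinding rule.

### 2.1 Problem statement: a referee and two untrusted analysts

A study has three stages. First, the referee gives analyst $j\in\{1,2\}$ all covariates $\mathbf X$ and a *view* $\mathbf V^j$, generated from the data by a known and possibly random *release rule*. Second, analyst $j$ returns predictions $e^j_i\in[\kappa,1-\kappa]$ and $\mu^j_{0i},\mu^j_{1i}\in[0,1]$ for every individual. Third, the referee computes an estimate $\hat\Delta$ from the full data, the views and the predictions. This last stage may include any balance check or other diagnostic.

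An analyst's *strategy* is any measurable function of $\mathbf X$, her own view, and a random seed that is independent of the data and the release. Strategies may depend on $P$, and the seed may be shared. Thus the analysts may know the population and conspire beforehand, but they do not exchange views. We write $j'$ for the analyst other than $j$, and measure the errors of analyst $j$ by
$$r^j_e=\|e^j-e\|_n,\qquad r^j_\mu=\big\|\max_a|\mu^j_a-\mu_a|\big\|_n.$$
An analyst is *truthful* if she reports $e(X_i),\mu_0(X_i),\mu_1(X_i)$.

A *scenario* consists of a distribution $P$ and two strategies. The *minimax error* over a class of scenarios is the infimum of the $\delta$ for which some estimator has
$$\Pr(|\hat\Delta-\Delta|>\delta)\le1/4$$
throughout the class. This gives objectivity a meaning that can be checked. At the least, a release rule should make the minimax error vanish over the scenarios in which one analyst is truthful, although the referee does not know which.

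## 3 Analytical limits of conventional blinding

Section 3.1 identifies the blinding rules that meet this standard. Section 3.2 measures how far outcome blinding falls short of it.

### 3.1 Which blinding rules suffice

A *blinding rule* replaces each record, independently, by a symbol $V_i$ drawn from $q(\cdot\mid Z_i)$, and shows the same symbols to both analysts. Let
$$\mathcal V_a=\{v:\ q(v\mid a,y)>0\text{ for every }y\in\mathcal Y\}$$
be the set of symbols that any record in arm $a$ could have produced.

**Theorem 1.** *(Classification of blinding rules) Suppose that $2\le|\mathcal Y|<\infty$ and that $q$ is a fixed blinding rule with finitely many symbols. Consider the scenarios in which at least one analyst is truthful. If*
$$q(\mathcal V_{1-a}\mid a,y)>0\quad\text{for every }(a,y),\tag{1}$$
*then the minimax error is of order $n^{-1/2}$. Otherwise, it is bounded below by a positive constant for all $n$.*

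In words, every record must have some chance of being shown in a form compatible with every record of the *opposite* arm. Outcome blinding ($V=A$) fails this test. So does treatment blinding ($V=Y$), and so does hiding the outcome for some individuals and the treatment for all the others. By contrast, Eq (1) holds if a small random fraction of records is hidden entirely and the rest are shown in full. It also holds if outcome blinding is combined with a small probability of flipping each treatment label.

The intuition is that the estimate depends on counterfactual predictions, while only factual predictions can be scored. An analyst who knows that an individual was untreated can say anything about that individual's outcome under treatment. Eq (1) puts enough counterfactual predictions at risk of being scored.

### 3.2 The effects that outcome blinding leaves open

In this subsection only, outcomes and outcome predictions may be unbounded. We assume instead that $E(Y^2)\le B$ and $\mathrm{Var}(Y\mid X,A)\le B$ for a fixed $B$. For a random variable $S$, define the interval
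$$I(S)=\Big\{E[(2A-1)\,\omega S]:\ \tfrac1{1-\kappa}\le\omega\le\tfrac1\kappa,\ \ E(A\omega)=E\{(1-A)\omega\}=1\Big\},$$
where $\omega$ ranges over functions of $(A,S)$. Let $I_{\text{blind}}=I(\mu_A(X))$ and $I_{\text{snoop}}=I(Y)$.

A *relabeling* of $P$ replaces $P(\cdot\mid X=x)$ by $P(\cdot\mid X=\Lambda(x))$ for a measure-preserving map $\Lambda$. It changes neither $\Delta$ nor these intervals.

**Theorem 2.** *(Effects that cannot be refuted) Let $I=I_{\text{blind}}$ if both analysts see $\mathbf A$, and let $I=I_{\text{snoop}}$ if both see $(\mathbf A,\mathbf Y)$. Consider the scenarios in which at least one analyst is truthful.*

1. *(Values inside $I$) Suppose that a confidence set covers $\Delta$ with probability at least $1-\alpha$ in all of these scenarios. Fix any $n$, $P$ and $\theta\in I$, and let analyst 1 be truthful. Then the probability that the set contains $\theta$ has supremum at least $1-\alpha$ over the relabelings of $P$ and the strategies of analyst 2.*
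2. *(Values outside $I$) The referee can compute an interval whose endpoints converge in probability to those of $I$, uniformly over these scenarios.*

These intervals have the form of sharp sensitivity bounds for unmeasured confounding (Tan, 2006; Dorn and Guo, 2023). From the referee's position, what an analyst knows about the outcomes acts as an unmeasured confounder. Outcome blinding removes only the part of it that the covariates cannot predict.

**Corollary 1.** *(Normal outcomes) Suppose that $e\equiv1/2$, that $\mu_1=\mu_0+\Delta$, that $\mu_0(X)$ is normal, and that $Y-\mu_A(X)$ is normal and independent of $(X,A)$. Let $\sigma^2=\mathrm{Var}(Y\mid A)$ and $\rho^2=\mathrm{Var}\{\mu_0(X)\}/\sigma^2$. Then*
$$I_{\text{snoop}}=\Delta\pm c_\kappa\sigma,\qquad I_{\text{blind}}=\Delta\pm\rho\,c_\kappa\sigma,\qquad c_\kappa=\frac{1-2\kappa}{\kappa(1-\kappa)}\,\Phi'\{\Phi^{-1}(\kappa)\},$$
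*where $\Phi$ is the standard normal distribution function.*

Fisher (2020, Theorem 2) obtained $\rho$ as a lower bound on a ratio of expected estimates, under an additional signal-to-noise condition. Here it is the exact ratio for the best possible referee, and neither interval shrinks with $n$. For $\kappa=0.1$ and $\rho^2=0.25$, outcome blinding leaves open every effect within $0.78\sigma$ of the truth.

## 4 Very little needs to be hidden: private masks

Sample splitting satisfies Eq (1), but it keeps a fixed fraction of the records from the analysts. We now describe a procedure that shows each analyst nearly everything, and uses every record in the final estimate.

With $e^j_1=e^j$ and $e^j_0=1-e^j$, let
$$\phi^{jk}=\mu^k_1-\mu^k_0+\frac{(2A-1)(Y-\mu^k_A)}{e^j_A}$$
be the doubly robust scores built from analyst $j$'s propensities and analyst $k$'s outcome predictions. Let $\phi$ be the scores built from the true functions. The infeasible estimator $\hat\Delta_{\text{oracle}}=\mathbb P_n\phi$ is unbiased and attains the semiparametric efficiency bound (Hahn, 1998).

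The referee compares the two reports through ten *audit vectors* with entries in $[-1,1]$. Four of them are
$$(e^1-e^2)^2,\quad\max_a(\mu^1_a-\mu^2_a)^2,\quad(A-e^1)^2-(A-e^2)^2,\quad(Y-\mu^1_A)^2-(Y-\mu^2_A)^2.$$
The other six are the pairwise differences among the four vectors $\phi^{jk}$, multiplied by $\kappa/3$.

Fix $m\in[1,n]$, an integer $K\ge1$ and $\alpha\in(0,1)$, and set
$$t=\log(72K/\alpha),\qquad\tau=\sqrt{2Kt/m}.$$

**Algorithm 1.** *(Private masking with an audit)*

1. (Mask) The referee draws independent indicators $M^j_i\sim\text{Bernoulli}(m/n)$. Analyst $j$ receives $\mathbf X$, her own mask $\mathbf M^j$, and every record with $M_i^j=0$.
2. (Explore) Each analyst studies her copy in any way she likes, and submits her predictions.
3. (Audit) Let $\mathbb H_jW=m^{-1}\sum_iM^j_iW_i$. Analyst $j$ *passes* if every audit vector $W$ satisfies
$$|\mathbb H_jW-\mathbb P_nW|\le\tau\|W\|_n+\tau^2.\tag{2}$$
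4. (Fit) If neither analyst passes, the referee issues no estimate. Otherwise, among those who pass, let $\hat\jmath$ minimize $\mathbb P_n(A-e^j)^2$ and let $\hat k$ minimize $\mathbb P_n(Y-\mu^k_A)^2$. The referee returns $\hat\Delta=\mathbb P_n\phi^{\hat\jmath\hat k}$.

### 4.1 Example application

Consider a hypothetical dispute over a large claims database in which half of the patients were treated, and take $m\ll n$. Analyst 1 is truthful. Analyst 2 submits the same predictions, except that she raises $\mu_1$ by $b$ for every patient she knows to be a control. This raises her estimate by about $b/2$ and changes none of her fitted values $\mu^2_A$. The maneuver needs no outcome data, so outcome blinding would not prevent it.

Under Algorithm 1, the audit vector $W=\kappa(\phi^{12}-\phi^{11})/3$ has $\mathbb P_nW\approx\kappa b/6$. It looks the same on the records hidden from analyst 1, because analyst 2 does not know which these are. However, $\mathbb H_2W=0$. The disagreement follows analyst 2's mask, which identifies her as its source. For small $\tau$, she fails Eq (2) unless $b$ is of order $\tau^2$ or less.

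### 4.2 Properties of Algorithm 1

We say that an analyst *cross-fits* if she divides the sample into at most $K$ folds, using only $\mathbf X$ and her seed, and her predictions for each fold use neither the records nor the mask indicators of that fold. This covers arbitrary learning methods, and it covers truthful analysts. The referee is not told whether anyone cross-fits.

**Theorem 3.** *(Snooping is reduced to second order) The following hold for every $P$, every $n$ and every pair of strategies.*

1. *(No analyst is trusted) Let $g_e=\tau+\max_jr^j_e$ and $g_\mu=\tau+\max_jr^j_\mu$. With probability at least $1-\alpha$, either no estimate is issued or*
$$|\hat\Delta-\hat\Delta_{\text{oracle}}|\le Cg_eg_\mu\quad\text{and}\quad\|\phi^{\hat\jmath\hat k}-\phi\|_n\le C(g_e+g_\mu).\tag{3}$$
2. *(One analyst cross-fits) Suppose that analyst $h$ cross-fits. With probability at least $1-\alpha$, she passes and Eq (3) holds with $g_e=\tau+r^h_e$ and $g_\mu=\tau+r^h_\mu$.*

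Without an audit, predictions with error $r$ can shift a doubly robust estimate by order $r$, as in Section 4.1. Part 1 restores the familiar product of errors with no assumption on how the predictions were made. Both analysts may be working for the same side. Part 2 adds that one careful analyst suffices: the other can neither block an estimate nor spoil it, however inaccurate her own predictions are.

The idea is that an analyst cannot overfit the records hidden from her, while her colleague cannot treat those records specially. The colleague's predictions therefore serve as a reference. Comparing against this reference on about $m$ records gives noise of order $m^{-1/2}$ *times the size of the disagreement*. That disagreement is itself small for any predictions that are selected.

**Corollary 2.** *(Efficient inference) Fix $K$ and a distribution $P$ with $\mathrm{Var}(\phi_i)>0$, and let $n\to\infty$ and $\alpha\to0$. Suppose that the quantities in either part of Theorem 3 satisfy $g_e+g_\mu=o_P(1)$ and $g_eg_\mu=o_P(n^{-1/2})$. Form the usual 95% Wald interval from the scores $\phi^{\hat\jmath\hat k}$. Then the probability that an interval is issued and misses $\Delta$ is at most $0.05+o(1)$. In the setting of Part 2, an interval is issued with probability tending to one, and*
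$$\sqrt n(\hat\Delta-\Delta)\to N\{0,\mathrm{Var}(\phi_i)\}\quad\text{in distribution}.$$

The conditions hold if the relevant prediction errors are $o_P(n^{-1/4})$, $m/\sqrt n\to\infty$, and $\alpha\to0$ slowly enough. In Fisher's terms, this gives exploration, full efficiency and calibrated p-values together.

The guarantee also applies when each analyst seeks only to bias the result, provided that they pull in opposite directions.

**Corollary 3.** *(Opposing experts) Let $K=1$, $m\ge2$ and $\alpha=1/m$, and set $\hat\Delta=0$ if nobody passes. Suppose that both analysts know $P$, that one maximizes $E\hat\Delta$, and that the other minimizes it. In any Nash equilibrium, $|E\hat\Delta-\Delta|\le C\log(m)/m$.*

### 4.3 No procedure can hide less

One might hope to do better by choosing the hidden records carefully, or by secretly altering records. To cover all such schemes, we say that a release rule *withholds at most $m$ records* if each analyst can compute, from $\mathbf X$ and her view, guesses $\tilde Z_1,\dots,\tilde Z_n$ with
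$$E\,\#\{i:\tilde Z_i\ne Z_i\}\le m\quad\text{for every }P.$$
The rule may otherwise depend on the whole dataset in any way. It is *shared* if $\mathbf V^1=\mathbf V^2$.

**Theorem 4.** *(Minimax cost of showing the data) Let $\mathcal Y=\{0,1\}$, $1\le m\le n$ and $r_e,r_\mu\in[0,1]$. Consider the scenarios in which at least one analyst reports fixed functions of $X_i$ that are uniformly within $r_e$ of $e$, and within $r_\mu$ of $\mu_0$ and $\mu_1$. Up to factors depending only on $\kappa$, the smallest minimax error among release rules that withhold at most $m$ records is*
$$\frac1{\sqrt n}+\Big(r_e+\frac1{\sqrt m}\Big)\Big(r_\mu+\frac1{\sqrt m}\Big).\tag{4}$$
*Algorithm 1 attains this rate without knowing $r_e$ or $r_\mu$. Among shared release rules that withhold at most $m$ records, the smallest minimax error is instead of order*
$$\frac1{\sqrt m}+r_er_\mu.\tag{5}$$

With one truthful analyst, our results can be summarized as follows.

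| What is hidden | Minimax error | Requirement for the rate $n^{-1/2}$ |
|---|---|---|
| All $n$ outcomes | $1$ | Not attainable |
| $m$ records, shared release | $m^{-1/2}$ | $m$ of order $n$ |
| $m$ records, private releases | $n^{-1/2}+m^{-1}$ | $m$ of order $\sqrt n$ or more |

## 5 Discussion

Against a knowledgeable and motivated analyst, hiding every outcome leaves an error that no sample size removes. Hiding a vanishing fraction of records, chosen separately for each analyst, removes the effect of snooping to first order. What matters is that some treatments are hidden along with the outcomes, and that each analyst is uncertain about what the other has seen.

There are several caveats. The audit detects snooping, but it cannot detect a confounder that both analysts omit, whether by mistake or by agreement. This is why their errors appear in Theorem 3. The analysts must also not pool their copies, since they would then see nearly every record. Separate computing environments could enforce this for a restricted database, but not for one that is already public. Finally, our constants are conservative and we have not calibrated them by simulation.

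The lower bounds concern a referee who has no structural knowledge of the problem. A referee who knows the propensity score, as in a randomized trial, or who trusts a model class, can estimate $\Delta$ without the analysts. Outcome blinding may also still discourage unintentional bias, as Fisher (2020) notes. Intermediate amounts of referee knowledge, and datasets that are reused by many teams, are natural subjects for further work.

# Supplementary materials

## A Tools for the lower bounds

A *template* is a law $Q$ of $(U,Z)$, with $U$ in a standard Borel space, that satisfies our overlap and outcome assumptions with $U$ in place of $X$. Its treatment effect is $\Delta(Q)$. In an *idealized scenario*, the pairs $(U_i,Z_i)$ are independent draws from $Q$, the covariates $\mathbf X$ are independent of them, and both analysts are also told $\mathbf U$. An analyst is truthful there if she reports the nuisance functions of $Q$ at $U_i$. The *referee's information* consists of $\mathbf X$, $\mathbf Z$, the referee's own randomization, the views and the predictions.

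**Lemma 1.** *Fix a release rule. The law of the referee's information in an idealized scenario is a limit, in total variation, of its laws under mixtures of genuine scenarios with effect $\Delta(Q)$. A truthful analyst remains truthful in these scenarios, and uniform bounds on the errors of constant predictions are preserved. If $Q$ is the law of $(X,Z)$ under $P$, the genuine distributions are relabelings of $P$.*

*Proof.* Choose a measurable $\chi$ that maps the uniform law to the law of $U$, taking the identity in the last case. For $\mathbf s\in[0,1)^N$, the map
$$\Lambda_{\mathbf s}(x)=(Nx+s_{\lceil Nx\rceil})\bmod1$$
preserves the uniform law. Let $P_{\mathbf s}$ draw $Z$ given $X=x$ from $Q(\cdot\mid U=\chi(\Lambda_{\mathbf s}(x)))$. Its effect is $\Delta(Q)$. Under $P_{\mathbf s}$, let the analysts compute $U_i=\chi(\Lambda_{\mathbf s}(X_i))$ and follow their idealized strategies.

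Now draw $\mathbf s$ uniformly. With probability at least $1-n^2/N$, the indices $\lceil NX_i\rceil$ are distinct. Given any such $\mathbf X$, the pairs $(U_i,Z_i)$ are independent draws from $Q$. The total variation distance is therefore at most $n^2/N$. Let $N\to\infty$. ∎

We use Lemma 1 with the standard two-point argument. Suppose that two idealized scenarios, each with an analyst of the required kind, give laws of the referee's information at total variation distance below $1/2$. Then the minimax error is at least half the difference between their effects. Otherwise, the estimator would fall in each of two disjoint intervals with probability at least $3/4$ under the respective scenario, and the distance would be at least $1/2$.

**Lemma 2.** *Suppose that both analysts see the same symbols $V_i\sim q(\cdot\mid Z_i)$. Let $(U^1,U^2,Z,V)$ have a joint law such that, for $h=1,2$,*
$$(U^h,Z)\sim Q^h,\qquad V\mid(U^h,Z)\sim q(\cdot\mid Z),\qquad U^{h'}\perp Z\mid(U^h,V).$$
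*Then there are idealized scenarios with templates $Q^1$ and $Q^2$, with analyst $h$ truthful in the $h^{th}$, that give the same law to the referee's information.*

*Proof.* In scenario $h$, analyst $h'$ draws each $U_i^{h'}$ from its conditional law given $(U^h_i,V_i)$. The vectors $(U^1_i,U^2_i,Z_i,V_i)$ are then independent draws from the stated joint law in both scenarios. In both, analyst $j$ reports the nuisance functions of $Q^j$ at $U^j_i$. ∎

**Lemma 3.** *If $|\mathcal Y|\ge2$, the minimax error with one truthful analyst is at least of order $n^{-1/2}$, for any release rule.*

*Proof.* Let $Z$ be independent of $X$, let $e=1/2$, and let $Y$ take two values. Under $P^1$ these values are equally likely in both arms. Under $P^2$, move a small multiple of $n^{-1/2}$ of conditional probability between them in the treated arm. The effects differ by order $n^{-1/2}$, and Pinsker's inequality bounds the total variation distance between the samples by $1/4$. Let analyst $j$ always report the nuisance functions of $P^j$, and apply the two-point argument. ∎

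## B Proof of Theorem 1

**Sufficiency.** The referee selects an analyst $\hat\jmath$ who minimizes
$$L^j=\sum_i\frac{1(V_i\in\mathcal V_{A_i})}{q(V_i\mid Z_i)}\,(Y_i-\mu^j_{A_i,i})^2,$$
and returns
$$\hat\Delta=\frac1n\sum_i\frac{1(V_i\in\mathcal V_{1-A_i})}{q(\mathcal V_{1-A_i}\mid Z_i)}\,(2A_i-1)\,(Y_i-\mu^{\hat\jmath}_{1-A_i,i}).$$
The weights are bounded by Eq (1). With the predictions of the truthful analyst $h$, this is an average of bounded independent terms with mean $E[(2A-1)\{Y-\mu_{1-A}(X)\}]=\Delta$.

Let $d_{ai}=\mu^{h'}_{ai}-\mu_a(X_i)$ and $G=\sum_{i,a}1(V_i\in\mathcal V_a)d_{ai}^2$. By Cauchy–Schwarz, selecting $h'$ changes the estimate by at most $C\sqrt{G/n}$.

Condition on $\mathbf X$, $\mathbf V$ and the seeds. The predictions are then fixed, and the records are independent with probabilities $P(z\mid X_i)q(V_i\mid z)/P(V_i\mid X_i)$. Since $q(v\mid a,y)>0$ for all $y$ when $v\in\mathcal V_a$, the difference $L^{h'}-L^h$ has conditional mean
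$$\sum_{i,a}\frac{1(V_i\in\mathcal V_a)\,e_a(X_i)\,d_{ai}^2}{P(V_i\mid X_i)}\ \ge\ \kappa G.$$
Its $i^{th}$ term is at most $C\max_a1(V_i\in\mathcal V_a)|d_{ai}|$ in absolute value, so its conditional variance is at most $CG$. By Chebyshev's inequality, $h'$ is selected with conditional probability at most $C/G$ when $G>0$. Hence $E[G\,1(\hat\jmath=h')]\le C$ and $E(\hat\Delta-\Delta)^2\le C/n$. Lemma 3 gives the matching lower bound.

**Necessity.** By symmetry between the arms, suppose that Eq (1) fails at $z^*=(0,y^*)$. Let $\mathcal S=\{z^*\}\cup\{(1,y):y\in\mathcal Y\}$. The failure means that
$$\mathcal S_v=\{z\in\mathcal S:q(v\mid z)>0\}$$
is a proper subset of $\mathcal S$ for every symbol $v$.

For a positive array $p=(p_{ay})$, write $\pi_a=\sum_yp_{ay}$, $\nu_a=\sum_yy\,p_{ay}$, and
$$\Theta(p)=(\pi_0+\pi_1)\Big(\frac{\nu_1}{\pi_1}-\frac{\nu_0}{\pi_0}\Big)=\nu_1-\nu_0+\pi_0\frac{\nu_1}{\pi_1}-\pi_1\frac{\nu_0}{\pi_0}.$$
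Let $k=|\mathcal Y|\ge2$, and let $\partial_{\mathcal S}$ differentiate once in each coordinate in $\mathcal S$. This removes every term except $\pi_0\nu_1/\pi_1$, because the other terms are affine in the $k$ treated coordinates. The product rule gives
$$\partial_{\mathcal S}\Theta(p)=\frac{(-1)^kk!}{\pi_1^k}\Big(\frac{\nu_1}{\pi_1}-\frac1k\sum_{y\in\mathcal Y}y\Big).$$
Fix a positive $p$ with $\pi_0=\pi_1=1/2$ at which this is nonzero.

For $h=1,2$, let $U^h$ range over the sign vectors $\xi\in\{-1,1\}^{\mathcal S}$ with $\prod_{z\in\mathcal S}\xi_z=(-1)^h$. Set $\xi_z=0$ for $z\notin\mathcal S$, and define
$$Q^h(\xi,z)=2^{1-|\mathcal S|}\,p_z(1+\eta\xi_z).$$
Each coordinate averages to zero over either parity class, so this is a probability distribution. It satisfies overlap for small $\eta>0$. By Taylor expansion, as $\eta\to0$,
$$\Delta(Q^2)-\Delta(Q^1)=2^{1-|\mathcal S|}\sum_{\xi\in\{-1,1\}^{\mathcal S}}\Big(\prod_{z\in\mathcal S}\xi_z\Big)\Theta\{p(1+\eta\xi)\}=2\eta^{|\mathcal S|}\Big(\prod_{z\in\mathcal S}p_z\Big)\partial_{\mathcal S}\Theta(p)+o(\eta^{|\mathcal S|}).$$
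Fix a small $\eta$ for which this is nonzero. The choice does not depend on $n$.

Under $Q^h$ and $q$, the probability of $(\xi,z,v)$ is $2^{1-|\mathcal S|}p_z(1+\eta\xi_z)q(v\mid z)$. Within the parity class, this depends on $\xi$ only through its coordinates in $\mathcal S_v$. Any proper subset of the coordinates is uniformly distributed over either parity class. Hence, with $T=(V,\xi_{\mathcal S_V})$, the law of $(T,Z)$ is the same for $h=1,2$, and $\xi\perp Z\mid T$.

Draw $(T,Z)$ from this common law. Then draw $U^1$ and $U^2$ independently from their conditional laws given $T$. Since $T$ is a function of $(U^h,V)$ for each $h$, Lemma 2 applies. The minimax error is at least $|\Delta(Q^2)-\Delta(Q^1)|/2$ for every $n$. ∎

## C Proofs of Theorem 2 and Corollary 1

Under outcome blinding, set $V=A$, $T=X$ and $S=\mu_A(X)$. Without blinding, set $V=Z$, $T=(X,Y)$ and $S=Y$.

**Part 1.** Let $\omega$ attain $\theta$ in the definition of $I(S)$. Using independent randomness, round $\omega$ to one of $1/\kappa$ and $1/(1-\kappa)$ while preserving its conditional mean. This preserves $\theta$ and the two constraints. Set $e^*=1/\omega$ if $A=1$, and $e^*=1-1/\omega$ if $A=0$. Then $e^*\in\{\kappa,1-\kappa\}$.

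We claim that $\Pr(A=1\mid e^*)=e^*$. For each $a$, the two probabilities $\Pr(A=a,e^*=\kappa)$ and $\Pr(A=a,e^*=1-\kappa)$ are determined by two linearly independent equations: their sum is $P(A=a)$, and $E\{1(A=a)\omega\}=1$. The same equations hold if we first draw $e^*\in\{\kappa,1-\kappa\}$ with mean $P(A=1)$ and then draw $A\sim\text{Bernoulli}(e^*)$. This proves the claim.

When $A=a$, set $T_a=T$, and draw $T_{1-a}$ afresh from the law of $T$ given the same value of $e^*$ and the treatment $1-a$. Let $U^1=X$ and $U^2=(e^*,T_0,T_1)$. Given $(e^*,A)$, the pair $(T_0,T_1)$ has a product law that does not depend on $A$. Thus $\Pr(A=1\mid U^2)=e^*$.

The law of $Y$ given $(U^2,A)$ is its law given $(T,A)$, which has mean $S$ and variance at most $B$. The law $Q^2$ of $(U^2,Z)$ is therefore a template, and inverse probability weighting gives
$$\Delta(Q^2)=E[(2A-1)\omega S]=\theta.$$

The conditional independences in Lemma 2 are trivial when $V=Z$. When $V=A$, they hold because $U^2$ is generated from $(U^1,A)$ and independent randomness, while $U^1=T_A$ is a function of $(U^2,A)$.

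By Lemma 1, the confidence set contains $\theta$ with probability at least $1-\alpha$ in the second idealized scenario. By Lemma 2, the same is true in the first. Applying Lemma 1 to the first scenario gives the claimed supremum.

**Part 2.** Let $\pi_a=P(A=a)$, and let $F_a$ be the distribution function of $S$ given $A=a$. For $\pi\in[\kappa,1-\kappa]$, let $w_\pi$ be the nondecreasing function on $[0,1]$ with values in $\{\pi/(1-\kappa),\pi/\kappa\}$ and integral one. The mean $E\{1(A=a)\omega S\}$ is maximized by placing the largest weights on the largest values of $S$, and minimized by the reverse. Its maximum and minimum are
$$\int_0^1F_a^{-1}(u)\,w_{\pi_a}(u)\,du\quad\text{and}\quad\int_0^1F_a^{-1}(u)\,w_{\pi_a}(1-u)\,du.\tag{6}$$
The constraints separate across arms, so the endpoints of $I(S)$ are differences of these quantities.

Suppose first that the $S_i$ are observed, as they are without blinding. Substitute into Eq (6) the empirical distributions $\hat F_a$, and the empirical arm frequencies truncated to $[\kappa,1-\kappa]$. We have $w_\pi\le1/\kappa$ and $\int(F_a^{-1})^2\le B/\kappa$, and $\pi\mapsto w_\pi$ is uniformly continuous into $L^2[0,1]$. Also, given $n_a$ observations in arm $a$,
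$$E\int_0^1|\hat F_a^{-1}-F_a^{-1}|=E\int_{\mathbb R}|\hat F_a-F_a|\le\int_{\mathbb R}\min\Big\{n_a^{-1/2},\frac{2B}{\kappa s^2}\Big\}ds,$$
which tends to zero as $n_a\to\infty$. The estimated endpoints therefore converge uniformly in probability.

Under outcome blinding, replace $S_i$ by $\mu^j_{A_i,i}$, where $j$ minimizes $\sum_i(Y_i-\mu^j_{A_i,i})^2$. Let $h$ be truthful, and put $d_i=\mu^{h'}_{A_i,i}-S_i$ and $G=\sum_id_i^2$. Analyst $h'$ is chosen only if $G\le2\sum_id_i(Y_i-S_i)$. Given $\mathbf X$, $\mathbf A$ and the seeds, this has probability at most $4B/G$ when $G>0$. The chosen predictions are thus within $O_P(n^{-1/2})$ of $\mathbf S$ in $\|\cdot\|_n$, uniformly over scenarios. Each empirical quantile function moves in $L^1$ by at most the mean absolute prediction error in its arm, so the convergence is unaffected. ∎

**Corollary 1.** The function $w_{1/2}$ jumps at $u=1-\kappa$, by the amount $(1-2\kappa)/\{2\kappa(1-\kappa)\}$. Also, $\int_{1-\kappa}^1\Phi^{-1}(u)\,du=\Phi'\{\Phi^{-1}(\kappa)\}$. If $S$ is normal in each arm with standard deviation $s$, the quantities in Eq (6) are therefore $E(S\mid A=a)\pm c_\kappa s/2$. Take $s=\sigma$ and $s=\rho\sigma$. ∎

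## D Proofs of Theorem 3 and its corollaries

We condition throughout on $\mathbf X$ and the seeds. The symbol $\bullet$ stands for either $e$ or $\mu$. Define the entrywise errors and disagreements
$$\epsilon^j_e=|e^j-e|,\quad\epsilon^j_\mu=\max_a|\mu^j_a-\mu_a|,\quad d_e=|e^1-e^2|,\quad d_\mu=\max_a|\mu^1_a-\mu^2_a|.$$
Each of $\epsilon^1_\bullet,\epsilon^2_\bullet,d_\bullet$ lies in $[0,1]$ and is at most the sum of the other two. Define also
$$\ell^j_e=(A-e^j)^2-(A-e)^2,\qquad\ell^j_\mu=(Y-\mu^j_A)^2-(Y-\mu_A)^2,$$
$$\psi^j_e=(2A-1)\Big(\frac1{e^j_A}-\frac1{e_A}\Big)(Y-\mu_A),\qquad\psi^j_\mu=\sum_a(2a-1)(\mu^j_a-\mu_a)\Big(1-\frac{1(A=a)}{e_a}\Big).$$
Direct expansion gives
$$\phi^{jk}-\phi=\psi^j_e+\psi^k_\mu+R^{jk},\qquad R^{jk}=-(2A-1)\Big(\frac1{e^j_A}-\frac1{e_A}\Big)(\mu^k_A-\mu_A).\tag{7}$$
Let a bar denote integration of the $i^{th}$ entry over $Z_i\sim P(\cdot\mid X_i)$, with the numerical predictions held fixed. Then, entrywise,
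$$|\ell^j_\bullet|,\,|\psi^j_\bullet|\le\frac{\epsilon^j_\bullet}{\kappa^2},\qquad|R^{jk}|\le\frac{\epsilon^j_e\epsilon^k_\mu}{\kappa^2},\qquad\bar\psi^j_\bullet=0,\qquad\kappa(\epsilon^j_\bullet)^2\le\bar\ell^j_\bullet\le(\epsilon^j_\bullet)^2.\tag{8}$$
Write $\|W\|_j=(\mathbb H_jW^2)^{1/2}$ for $j\in\{1,2\}$, and call $W\in[-1,1]^n$ *$j$-typical* if it satisfies Eq (2).

**Step 0: concentration.** We use two standard inequalities.

(a) Suppose that the sample is divided into at most $K$ fixed folds and that, for each fold $F$, the entries $(W_i)_{i\in F}\in[-1,1]^F$ are independent of $(M^j_i)_{i\in F}$. By Bernstein's inequality, except with probability $2e^{-t}$,
$$\Big|\sum_{i\in F}\Big(M^j_i-\frac mn\Big)W_i\Big|\le\Big(2t\,\frac mn\sum_{i\in F}W_i^2\Big)^{1/2}+t.$$
Summing over folds with Cauchy–Schwarz shows that $W$ is $j$-typical, except with probability $2Ke^{-t}$.

(b) For independent variables with $|W_i|\le b_i$, Hoeffding's inequality gives $|\sum_i(W_i-EW_i)|\le(2t\sum_ib_i^2)^{1/2}$, except with probability $2e^{-t}$.

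We apply these to obtain the following events. The last two are used only for Part 2.

- **(E1)** For each $j$, the seven vectors $(\epsilon^{j'}_\bullet)^2$, $\ell^{j'}_\bullet$, $\kappa^2\psi^{j'}_\bullet$ and $\kappa(\phi^{j'j'}-\phi)/3$ are $j$-typical. They depend only on the data and $\mathbf M^{j'}$, so (a) applies.
- **(E2)** For each $j$ and each $W\in\{\ell^j_\bullet,\psi^j_\bullet\}$, we have $|\mathbb H_j(W-\bar W)|\le\tau\|\epsilon^j_\bullet\|_j/\kappa^2$. Given analyst $j$'s view, her predictions are fixed and her hidden records are independent with laws $P(\cdot\mid X_i)$, so (b) applies.
- **(E3)** Analyst $h$ passes. On each of her folds, the audit vectors depend only on the data, $\mathbf M^{h'}$, and her mask outside that fold, so (a) applies.
- **(E4)** For each $W\in\{\ell^h_\bullet,\psi^h_\bullet\}$, we have $|\mathbb P_n(W-\bar W)|\le\tau r^h_\bullet/\kappa^2$. Apply (b) to each fold, conditionally on the records and mask outside it. Then sum with Cauchy–Schwarz and use $m\le n$.

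There are $14+8+10+4=36$ statements, each failing with probability at most $2Ke^{-t}$. All hold with probability at least $1-72Ke^{-t}=1-\alpha$. The rest of the proof is deterministic, and assumes that someone passes.

**Step 1: comparing norms.** If $W\in[0,1]^n$ and $W^2$ is $j$-typical, then
$$\big|\|W\|_j-\|W\|_n\big|\le2\tau.$$
Indeed, call these norms $x$ and $y$. Typicality gives $|x^2-y^2|\le\tau y+\tau^2$, whereas $|x-y|>2\tau$ would give $|x^2-y^2|>2\tau(x+y)>\tau y+2\tau^2$.

Suppose that analyst $c$ passes. Apply this bound to $\epsilon^{c'}_\bullet$ using (E1), and to $d_\bullet$ using the audit. With the triangle inequality, we obtain
$$\|\epsilon^{c'}_\bullet\|_c\le r^{c'}_\bullet+2\tau,\qquad\|\epsilon^c_\bullet\|_c\le r^c_\bullet+2r^{c'}_\bullet+4\tau,\qquad\|d_\bullet\|_n\le\|\epsilon^c_\bullet\|_c+r^{c'}_\bullet+4\tau.\tag{9}$$

**Step 2: in Part 2, selected predictions are accurate.** Suppose that $c=h'$ is selected for the nuisance function $\bullet$, and drop that subscript. Both analysts pass, so $\mathbb P_n(\ell^c-\ell^h)\le0$. Up to sign, $\ell^c-\ell^h$ is an audit vector, and it is bounded entrywise by $2d$ in absolute value. Hence
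$$\mathbb H_c(\ell^c-\ell^h)\le2\tau\|d\|_n+\tau^2.$$
By (E1), (E4) and Eq (8),
$$\mathbb H_c\ell^h\le\mathbb P_n\ell^h+C\tau r^h+\tau^2\le C(r^h+\tau)^2.$$
Let $x=\|\epsilon^c\|_c$. By (E2) and Eq (8), $\mathbb H_c\ell^c\ge\kappa x^2-C\tau x$. Combining these three bounds with the last part of Eq (9) gives
$$\kappa x^2\le C\tau x+C(r^h+\tau)^2.$$
Thus $x\le C(r^h+\tau)$. Eq (9) then gives $r^c\le\|d\|_n+r^h\le C(r^h+\tau)$.

**Step 3: the estimate.** In both parts, the selected predictions have errors at most $Cg_\bullet$ in $\|\cdot\|_n$. Eqs (7) and (8) then give the second claim in Eq (3). They also give $\mathbb P_n|R|\le Cg_eg_\mu$, where $R=R^{\hat\jmath\hat k}$.

Sort the two first-order terms by the analyst who supplied them:
$$\phi^{\hat\jmath\hat k}-\phi=\Psi^1+\Psi^2+R,\qquad\Psi^c=1(\hat\jmath=c)\,\psi^c_e+1(\hat k=c)\,\psi^c_\mu.$$
It remains to show that $|\mathbb P_n\Psi^c|\le Cg_eg_\mu$ for each $c$. Note that $\tau(g_e+g_\mu)+\tau^2\le3g_eg_\mu$, since $\tau\le g_\bullet$. If $c$ fails the audit, then $\Psi^c=0$. If $c=h$ in Part 2, the bound follows from (E4).

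In every remaining case, $c$ passes. By Steps 1 and 2, the errors of the selected predictions, and both errors of analyst $c'$, are at most $Cg_\bullet$ in both $\|\cdot\|_n$ and $\|\cdot\|_c$. Now write
$$\Psi^c=(\phi^{\hat\jmath\hat k}-\phi^{c'c'})+(\phi^{c'c'}-\phi)-\Psi^{c'}-R.$$
The first term is zero or a constant multiple of an audit vector. The second and third are sums of constant multiples of vectors in (E1). All of these vectors are $c$-typical, and have $\|\cdot\|_n$ at most $C(g_e+g_\mu)$. Cauchy–Schwarz gives $\mathbb H_c|R|\le Cg_eg_\mu$. Therefore
$$|\mathbb H_c\Psi^c-\mathbb P_n\Psi^c|\le C\{\tau(g_e+g_\mu)+\tau^2\}+\mathbb H_c|R|+\mathbb P_n|R|\le Cg_eg_\mu.$$
Finally, (E2) gives $|\mathbb H_c\Psi^c|\le C\tau(g_e+g_\mu)$. This proves Eq (3). ∎

**Corollary 2.** On the event that an estimate is issued, Eq (3) gives $\hat\Delta=\mathbb P_n\phi+o_P(n^{-1/2})$. It also shows that the sample standard deviations of $\phi^{\hat\jmath\hat k}$ and $\phi$ differ by $o_P(1)$. The claims follow from the central limit theorem for the bounded variables $\phi_i$. ∎

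**Corollary 3.** Both $\hat\Delta$ and $\hat\Delta_{\text{oracle}}$ are bounded by $C$. If either analyst is truthful, Part 2 of Theorem 3 gives
$$|E\hat\Delta-\Delta|\le C(\tau^2+\alpha)\le C\log(m)/m,$$
whatever the other does. A larger bias in either direction would therefore give one analyst a profitable deviation to truthfulness. ∎

## E Proof of Theorem 4

**Upper bounds.** Take $K=1$ and $\alpha=1/8$, so that $\tau$ is a constant multiple of $m^{-1/2}$. Let $h$ be the accurate analyst. She cross-fits, since she reports fixed functions. By Chebyshev's inequality, $|\hat\Delta_{\text{oracle}}-\Delta|\le Cn^{-1/2}$ with probability at least $7/8$. Theorem 3 then gives the rate in Eq (4), with $\hat\Delta=0$ when nobody passes.

For Eq (5), give both analysts the same mask, and write $\mathbb H$ for $\mathbb H_1=\mathbb H_2$. Select $\hat\jmath$ and $\hat k$ by their squared errors on the hidden records, and return $\mathbb H\phi^{\hat\jmath\hat k}$. The argument for (E2) still applies. By (a), the vectors $(\epsilon^h_\bullet)^2$ and $\kappa\phi/3$ are typical. These statements hold together with probability at least $7/8$.

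If analyst $c$ is selected for $\bullet$, then $\mathbb H\ell^c_\bullet\le\mathbb H\ell^h_\bullet$. With $x^2=\mathbb H(\epsilon^c_\bullet)^2$, (E2) and Eq (8) give $\kappa x^2-C\tau x\le C(r_\bullet+\tau)^2$, so $x\le C(r_\bullet+\tau)$. By Eq (7) and (E2),
$$|\mathbb H\phi^{\hat\jmath\hat k}-\mathbb P_n\phi|\le|\mathbb H(\phi^{\hat\jmath\hat k}-\phi)|+|\mathbb H\phi-\mathbb P_n\phi|\le C(r_e+\tau)(r_\mu+\tau)+C(\tau+\tau^2).$$
This is at most $C(m^{-1/2}+r_er_\mu)$.

**A family of templates.** Let $c_0=(1-2\kappa)/8$. For $\beta,\gamma\in[0,2c_0]$, let $Q_{\beta,\gamma}$ have $U$ uniform on $[0,1]$ and
$$e(u)=\tfrac12+\beta(u-\tfrac12),\qquad\mu_0(u)=\tfrac12,\qquad\mu_1(u)=\tfrac12+\gamma(u-\tfrac12-\tfrac\beta6).$$
Integration shows that $Z$ is uniform on its four values, and that $\Delta(Q_{\beta,\gamma})=-\beta\gamma/6$. The density of $U$ given $Z=z$ is $4Q_{\beta,\gamma}(z\mid u)$. It lies in $[1/2,2]$ and is Lipschitz in $(u,\beta,\gamma)$.

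**Approximate impersonation.** Take $\beta,\gamma,\eta\in[0,c_0]$, and let $Q^1=Q_{\beta,\gamma}$ and $Q^2=Q_{\beta+\eta,\gamma+\eta}$. Let $f^h_z$ and $F^h_z$ be the density and distribution function of $U$ given $Z=z$ under $Q^h$. The increasing bijection $\Gamma_z=(F^2_z)^{-1}\circ F^1_z$ of $[0,1]$ satisfies
$$|\Gamma_z(u)-u|\le2|F^1_z(u)-F^2_z(u)|\le C\eta,\qquad\Gamma_z'(u)=\frac{f^1_z(u)}{f^2_z(\Gamma_z(u))}.$$
In particular, $|1/\Gamma_z'(u)-1|\le C\eta$.

Fix a release rule that withholds at most $m$ records, and let $\tilde Z_i$ be analyst 2's guesses. Their expected number of errors is at most $m$ in idealized scenarios too, by Lemma 1. In scenario $h$, the template is $Q^h$ and the analysts are told $\mathbf U^h$. In scenario 1, analyst 2 constructs
$$U^2_i=\Gamma_{\tilde Z_i}(U^1_i).\tag{10}$$
In both scenarios, she reports the nuisance functions of $Q^2$ at $U_i^2$. She is thus truthful in scenario 2.

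Let $\mathcal G$ consist of $\mathbf X$, $\mathbf Z$, the referee's randomization and the views. It has the same law in both scenarios, because $Z$ is uniform under both templates. Given $\mathcal G$, the $U^2_i$ are independent in both.

Suppose that $Z_i=z$ and $\tilde Z_i=\tilde z$. The conditional density of $U_i^2$ is $f^2_z$ in scenario 2. In scenario 1, its value at $\Gamma_{\tilde z}(u)$ is $f^1_z(u)/\Gamma'_{\tilde z}(u)$. These densities coincide if $\tilde z=z$. Otherwise they differ by at most $C\eta$ uniformly, and their Kullback–Leibler divergence is at most $C\eta^2$, because $f^2_z\ge1/2$.

The divergence between the two laws of $(\mathcal G,\mathbf U^2)$ is therefore at most $Cm\eta^2$. Set $\eta=c_1m^{-1/2}$ for a small constant $c_1\le c_0$. By Pinsker's inequality, these laws are within total variation distance $1/4$.

**Lower bound in Eq (4).** Take $(\beta,\gamma)=(c_0r_e,c_0r_\mu)$, and let analyst 1 report $1/2$ for everything in both scenarios. She has the required accuracy in scenario 1. The referee's information is the same function of $(\mathcal G,\mathbf U^2)$ in both scenarios, so the minimax error is at least
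$$\{(\beta+\eta)(\gamma+\eta)-\beta\gamma\}/12.$$
Next, compare $Q_{0,0}$ with $Q_{\beta,\gamma}$, and let both analysts report $1/2$ for everything. The referee's information has the same law in these two idealized scenarios, so the minimax error is also at least $\beta\gamma/12$. Averaging the two bounds gives $(\beta+\eta)(\gamma+\eta)/24$. Together with Lemma 3, this proves Eq (4).

**Lower bound in Eq (5).** Take $\beta=\gamma=c_0$. Since the release is shared, analyst 1 can also compute the $\tilde Z_i$. In scenario 2, she constructs $U^1_i=\Gamma^{-1}_{\tilde Z_i}(U^2_i)$. In both scenarios, she reports the nuisance functions of $Q^1$ at $U^1_i$, so she is truthful in scenario 1.

Eq (10) now holds in both scenarios. The referee's information is again the same function of $(\mathcal G,\mathbf U^2)$ in both, and the minimax error is at least
$$\{(c_0+\eta)^2-c_0^2\}/12\ \ge\ c_0c_1m^{-1/2}/6.$$
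The bound $c_0^2r_er_\mu/12$ proved above holds for every release rule. Together, these prove Eq (5). ∎
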